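\documentclass[letterpaper,12pt,onecolumn,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\tth}{\tilde{\theta}}

\begin{document}

\title{Concurrent Learning Control of Euler Lagrange Systems: Counterexamples and a Short Proof of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zergeroglu, Tatlicioglu and Obuz state that their full--state feedback concurrent learning controller drives the tracking and parameter errors of an Euler Lagrange system to zero exponentially, under a rank condition on the desired trajectory alone. That theorem is false as stated, so it cannot be proved at full strength. This note gives a scalar counterexample and short proofs of two corrected versions. First, for the unchanged controller with a fixed full rank history stack and any initial condition, the errors tend to zero if and only if one constant vector, the bias of the stack, vanishes. Convergence is then exponential. Second, the stated estimate follows from the original rank condition, semi--globally and for motions starting at rest, if the stack stores the measured regressor and the feedback gains are suitably large. A further example shows that no change of the update law alone yields the global statement for all admissible gains.
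\end{abstract}

\section{Introduction}

An adaptive controller can track a trajectory without learning the parameters of the plant. Classical guarantees of parameter convergence assume persistent excitation. Concurrent learning \cite{CJ} weakens this to a rank condition on a finite stack of recorded data, and its integral form \cite{PKD} needs no state derivatives. Related exponential convergence results for manipulators appear in \cite{PY} and \cite{CP}. In these works the excitation condition concerns the measured motion. Zergeroglu, Tatlicioglu and Obuz \cite{ZTO} proposed to build the stack from the desired motion, so that its rank can be checked beforehand. Their main result, Theorem~1 of \cite{ZTO}, asserts global exponential convergence, and their Remark~3 qualifies it as semi--global. (A journal paper \cite{OZT} pursues the same idea. We know only its abstract and make no claim about it.)

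The stack of \cite{ZTO} pairs desired regressors with measured torques. The mismatch enters the update law as a constant vector $b$. The proof in \cite{ZTO} treats $b$ as a term that vanishes with the current tracking error, and this is where it fails. Once $b$ is treated as a constant, the argument becomes shorter. The appendix of \cite{ZTO}, which estimates the mismatch, can be dropped, along with the second damping gain and its gain condition.

Theorem~\ref{th1} below proves the estimate of \cite{ZTO}, for the same controller and a fixed stack, in exactly the cases where it is true, namely when $b=0$. Theorem~\ref{th2} recovers that estimate from the rank condition on the desired motion, at the price of measured records and of gains that depend on a bound for the initial errors. Section~\ref{sec:ex} shows that the original statement fails even locally, and that no update law restores it globally for all admissible gains.

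Most of the tools are known. The torque and the Lyapunov computation are those of \cite{ZTO}, and go back to the desired compensation law of \cite{SH}. Torque filtering is used as in \cite{SL}. Integrated records, and the division of the analysis into the periods before and after the stack is filled, are as in \cite{PKD}. That erroneous records leave a residual error, and that transient data should be discarded, was observed for parameter estimators in \cite{KRCD}. Persistent excitation is imposed along the reference trajectory in \cite{LPPT}. We are not aware of earlier versions of the two counterexamples, or of the finite time high gain argument in Theorem~\ref{th2}.

\section{Dynamic Model and Properties}

The plant is that of \cite{ZTO},
\begin{equation}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F_d\dot q=\tau,\qquad q,\tau\in\mathbb{R}^n, \label{plant}
\end{equation}
with $F_d$ constant, diagonal and positive definite. Norms are Euclidean or induced by the Euclidean norm. The following hypotheses hold throughout.

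\begin{property}\label{p1}
$M$ is $C^1$ and symmetric, with $m_1I\le M\le m_2I$ for known $m_1,m_2>0$. The matrix $\dot M-2C$ is skew--symmetric, and $C(q,\nu)\xi=C(q,\xi)\nu$.
\end{property}

\begin{property}\label{p2}
For a known $\zeta$, the maps $M$ and $G$ are $\zeta$--Lipschitz, $\|F_d\|\le\zeta$, $\|C(q,w)\|\le\zeta\|w\|$, and $\|C(\xi,w)-C(\nu,w)\|\le\zeta\|\xi-\nu\|\|w\|$.
\end{property}

\begin{property}\label{p3}
The left side of \eqref{plant} equals $Y(q,\dot q,\ddot q)\theta$, where $\theta\in\mathbb{R}^p$ is constant and unknown. The $j$th column of $Y$ is $M_j(q)\ddot q+h_j(q,\dot q)$, with known $M_j\in C^1$ and known continuous $h_j$.
\end{property}

Let $Y_a$ and $Y_b$ have columns $M_j\dot q$ and $h_j-\dot M_j\dot q$. They are continuous functions of $(q,\dot q)$, and along any motion
\begin{equation}
Y=\tfrac{d}{dt}Y_a+Y_b. \label{split}
\end{equation}
This is the splitting behind the acceleration--free filtered regressor of \cite{ZTO}.

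\begin{assumption}\label{a1}
The desired trajectory $q_d$ is $C^2$ and is bounded together with $\dot q_d$ and $\ddot q_d$. Moreover $\dot q(0)=\dot q_d(0)=0$.
\end{assumption}

Write $Y_d=Y(q_d,\dot q_d,\ddot q_d)$ and $\bar Y=\sup_t\|Y_d(t)\|$. Theorem~\ref{th1} does not use the condition on the initial velocities.

\section{Full--state Feedback Control}

\subsection{Error System Development \& Controller Design}

For a gain $\alpha>0$ and an estimate $\hat\theta$, set
\[
e=q_d-q,\qquad r=\dot e+\alpha e,\qquad \tth=\theta-\hat\theta,\qquad x=(e,r),\qquad y=(e,r,\tth).
\]
Substituting $\dot q=\dot q_d+\alpha e-r$ in \eqref{plant} and using Property~\ref{p1} gives
\begin{equation}
M(q)\dot r=-C(q,\dot q)r+Y_d\theta+\tilde W-\tau, \label{open}
\end{equation}
where
\begin{align*}
\tilde W={}&[M(q)-M(q_d)]\ddot q_d+[C(q,\dot q_d)-C(q_d,\dot q_d)]\dot q_d+G(q)-G(q_d)\\
&+[\alpha M(q)-C(q,\dot q_d)-F_d]\dot e+\alpha C(q,\dot q)e.
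\end{align*}
By Properties \ref{p1} and \ref{p2}, the last term has norm at most $\alpha\zeta(\|\dot q_d\|+\|\dot e\|)\|e\|$, and the others are bounded by a constant times $\|x\|$. Hence
\begin{equation}
\|\tilde W\|\le\rho_2(\|x\|)\|x\| \label{W}
\end{equation}
for a known affine function $\rho_2$. Any continuous $\rho_2\ge0$ satisfying \eqref{W} may be used.

A \emph{stack} is a fixed list of records $(\Y_i,\U_i)\in\mathbb{R}^{n\times p}\times\mathbb{R}^n$, $i=1,\dots,N$. The controller is
\begin{align}
\tau&=Y_d\hat\theta+K_pe+K_rr+(k_{n1}\rho_2^2+\kappa)r, \label{tau}\\
\dot{\hat\theta}&=\Gamma Y_d^Tr+\sigma k_\theta\Gamma\sum_{i=1}^N\Y_i^T(\U_i-\Y_i\hat\theta). \label{upd}
\end{align}
Here $K_p,K_r,\Gamma$ are diagonal and positive definite, $k_\theta,k_{n1}>0$, and $\kappa(t)\ge0$ is bounded and piecewise continuous. The switch $\sigma(t)$ is $0$ for $t<T$ and $1$ for $t\ge T$. The only gain condition is that of \cite{ZTO} on $k_{n1}$:
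\begin{equation}
\mu:=\min\{\alpha\lambda_{\min}(K_p),\lambda_{\min}(K_r)\}-\frac1{4k_{n1}}>0. \label{mu}
\end{equation}
Let $\lambda_1$ be half the smallest, and $\lambda_2$ half the largest, of $m_1$, $m_2$ and the eigenvalues of $K_p$ and $\Gamma^{-1}$.

To state the claim of \cite{ZTO}, let $f(t)=\beta\exp(-\beta t)$ with $\beta>0$, let $Y_{df}=f*Y_d$, and fix times $0<t_1<\dots<t_N$ such that
\begin{equation}
\sum_{i=1}^NY_{df}(t_i)^TY_{df}(t_i)\ge\ul I,\qquad\ul>0. \label{rank}
\end{equation}
The controller of \cite{ZTO} has $T=0$, the records
\begin{equation}
\Y_i=Y_{df}(t_i),\qquad\U_i=(f*\tau)(t_i), \label{old}
\end{equation}
and $\kappa=k_{n2}(k_\theta N\lambda_d\overline\rho_1)^2$. Here $k_{n2}>1/(4k_\theta\ul)$, and $\lambda_d,\overline\rho_1$ are positive bounds whose values will not matter. The claim is that, for some $\gamma>0$,
\begin{equation}
\|y(t)\|\le\sqrt{\lambda_2/\lambda_1}\,\|y(0)\|\exp(-\gamma t/\lambda_2),\qquad t\ge0. \label{claim}
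\end{equation}
With $T=0$, the torques in \eqref{old} are used before they are measured. The switch lets us treat this literal reading together with the causal one, $T\ge t_N$.

The stack enters the error dynamics only through its Gram matrix and its \emph{bias},
\[
A=\sum_{i=1}^N\Y_i^T\Y_i,\qquad b=\sum_{i=1}^N\Y_i^T(\U_i-\Y_i\theta),
\]
since \eqref{upd} reads
\begin{equation}
\dot{\tth}=-\Gamma Y_d^Tr-\sigma k_\theta\Gamma(A\tth+b). \label{err}
\end{equation}

\subsection{Stability Analysis}

\begin{theorem}\label{th1}
Assume \eqref{mu} and $A\ge aI$ with $a>0$, and put $\gamma=\frac14\min\{\mu,k_\theta a\}$. From any initial condition, all closed loop signals are bounded and
\begin{equation}
\|y(t)\|\le\sqrt{\frac{\lambda_2}{\lambda_1}}\left(\|y(0)\|\exp\Big(-\frac{\gamma(t-T)}{\lambda_2}\Big)+\frac{k_\theta\|b\|}{4\gamma}\right),\qquad t\ge0. \label{iss}
\end{equation}
Moreover, $y(t)\to0$ if and only if $b=0$. In particular, for $T=0$ the estimate \eqref{claim} holds if and only if $b=0$.
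\end{theorem}

\begin{proof}
Let
\[
E=\tfrac12e^TK_pe+\tfrac12r^TM(q)r,\qquad V=E+\tfrac12\tth^T\Gamma^{-1}\tth,
\]
so that $\lambda_1\|y\|^2\le V\le\lambda_2\|y\|^2$. By \eqref{W}, $r^T\tilde W\le k_{n1}\rho_2^2\|r\|^2+\|x\|^2/(4k_{n1})$. With \eqref{open}, \eqref{tau} and skew--symmetry, this gives
\begin{equation}
\dot E\le-\alpha e^TK_pe-r^TK_rr-\kappa\|r\|^2+\frac{\|x\|^2}{4k_{n1}}+r^TY_d\tth. \label{Edot}
\end{equation}
The first term of \eqref{err} cancels $r^TY_d\tth$, so
\begin{equation}
\dot V\le-\mu\|x\|^2-\kappa\|r\|^2-\sigma k_\theta\tth^T(A\tth+b). \label{Vdot}
\end{equation}
Thus $\dot V\le0$ before time $T$. After time $T$,
\[
\dot V\le-4\gamma\|y\|^2+k_\theta\|b\|\|y\|\le-\frac{2\gamma}{\lambda_2}V+\frac{k_\theta^2\|b\|^2}{8\gamma}.
\]
Integrating, for all $t\ge0$,
\begin{equation}
V(t)\le V(0)\exp\Big(-\frac{2\gamma(t-T)}{\lambda_2}\Big)+\lambda_2\Big(\frac{k_\theta\|b\|}{4\gamma}\Big)^2. \label{Vint}
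\end{equation}
This excludes finite escape and proves \eqref{iss}. Hence $q,\dot q,\hat\theta$ are bounded, and so are $\tau,\dot{\hat\theta},\ddot q$ by \eqref{tau}, \eqref{upd} and \eqref{plant}.

If $b=0$, then \eqref{iss} gives $y\to0$. Conversely, if $y\to0$, then \eqref{err} gives $\dot{\tth}\to-k_\theta\Gamma b$. Since $\tth$ is bounded, this limit is zero.
\end{proof}

\begin{remark}
In the notation of \cite{ZTO}, $b=\sum_i\Y_i^T\Omega(t_i)$. Section III-A of that paper obtains $\|b\|\le N\lambda_d\overline\rho_1\|r(t)\|$ by replacing the past values $\|r(t_i)\|$ with the current value $\|r(t)\|$. Suppose this inequality does hold for all $t$. With the $\kappa$ of \cite{ZTO}, we then have $k_\theta\|b\|\|\tth\|\le\kappa\|r\|^2+\|\tth\|^2/(4k_{n2})$, so \eqref{Vdot} gives $y\to0$, and therefore $b=0$. Theorem~\ref{th1} thus contains every case in which that step is valid, and it allows $\kappa=0$.
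\end{remark}

To force $b=0$, we record both sides of \eqref{plant} along the same motion. Given \eqref{rank}, fix $t_0\in(0,t_1)$ with $\beta\bar Yt_0\le\frac14\sqrt{\ul/N}$, let $T=t_N$, and replace \eqref{old} by
\begin{equation}
\Y_i=\int_{t_0}^{t_i}f(t_i-s)\,Y(q,\dot q,\ddot q)\,ds,\qquad\U_i=\int_{t_0}^{t_i}f(t_i-s)\,\tau\,ds. \label{new}
\end{equation}
Then $\U_i=\Y_i\theta$, so $b=0$. The controller is causal. It needs no accelerations, because \eqref{split} and integration by parts give
\begin{equation}
\Y_i=\Big[f(t_i-s)Y_a\Big]_{s=t_0}^{s=t_i}+\int_{t_0}^{t_i}f(t_i-s)(Y_b-\beta Y_a)\,ds. \label{parts}
\end{equation}
If the measured matrix $A$ has full rank, Theorem~\ref{th1} already gives exponential convergence from any initial condition. The next theorem deduces this rank from the desired trajectory.

\begin{theorem}\label{th2}
Assume \eqref{rank} and use the records \eqref{new} with $T=t_N$. Fix $\Gamma$ and $k_\theta$, and take $K_p=K_r=\alpha^2I$ and $k_{n1}\ge1$. For every $R>0$ there is $\alpha_R$ such that, if $\alpha\ge\alpha_R$, every solution starting at rest with $\|e(0)\|\le R$ and $\|\tth(0)\|\le R$ has bounded signals and satisfies \eqref{claim} with $\gamma=k_\theta\ul/16$.
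\end{theorem}

\begin{proof}
Let $\alpha\ge\max\{1,m_2\}$, so that \eqref{mu} holds. By Assumption~\ref{a1}, $r(0)=\alpha e(0)$, and hence $e(0)^TK_pe(0)=\|r(0)\|^2$. With $c_0=\frac12\max\{1+m_2,\lambda_{\max}(\Gamma^{-1})\}$, it follows that
\begin{equation}
V(0)\le c_0\|y(0)\|^2\le3c_0R^2\alpha^2. \label{V0}
\end{equation}
On $[0,T]$ we have $\dot V\le0$ by \eqref{Vdot}. So $\|Y_d\tth\|\le c_1\alpha$ there, where $c_1=\bar YR\sqrt{6c_0\lambda_{\max}(\Gamma)}$. Using $c_1\alpha\|r\|\le\frac14\alpha^2\|r\|^2+c_1^2$ in \eqref{Edot} gives
\[
\dot E\le-\tfrac12\alpha^3\|e\|^2-\tfrac12\alpha^2\|r\|^2+c_1^2\le-\alpha E+c_1^2.
\]
Consequently, on $[t_0,T]$,
\[
\tfrac12\alpha^2\|e\|^2+\tfrac12m_1\|r\|^2\le E\le3c_0R^2\alpha^2\exp(-\alpha t_0)+c_1^2/\alpha.
\]
As $\alpha\to\infty$, both $e$ and $\dot e=r-\alpha e$ therefore tend to zero, uniformly on $[t_0,T]$ and over the solutions considered.

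Formula \eqref{parts} also holds along $q_d$, and $Y_a,Y_b$ are uniformly continuous on compact sets. Hence $\Y_i$ tends, uniformly over these solutions, to $\int_{t_0}^{t_i}f(t_i-s)Y_d\,ds$. This limit is within $\beta\bar Yt_0$ of $Y_{df}(t_i)$. For large $\alpha$ we get $\|\Y_i-Y_{df}(t_i)\|\le\frac12\sqrt{\ul/N}$ for all $i$. By \eqref{rank} and the triangle inequality, every unit vector $u$ then satisfies
\[
\sqrt{u^TAu}\ge\sqrt{\ul}-\tfrac12\sqrt{\ul}.
\]
So Theorem~\ref{th1} applies with $b=0$ and $a=\ul/4$. Since $\mu=\alpha^2-1/(4k_{n1})$, its constant is $\gamma=k_\theta\ul/16$ for large $\alpha$. By \eqref{Vint} and \eqref{V0},
\[
\lambda_1\|y(t)\|^2\le c_0\exp(2\gamma T/\lambda_2)\,\|y(0)\|^2\exp(-2\gamma t/\lambda_2).
\]
Finally, $\lambda_2\ge\alpha^2/2$, so $c_0\exp(2\gamma T/\lambda_2)\le\lambda_2$ for large $\alpha$. This proves \eqref{claim}.
\end{proof}

\section{Counterexamples}\label{sec:ex}

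Both examples have $n=1$ and
\[
m_1=m_2=\alpha=\beta=K_p=1,\qquad\Gamma=I,\qquad K_r\ge6.
\]
The gains $k_\theta>0$, $k_{n1}>1/4$ and $\kappa\ge0$ are arbitrary, so they may be as large as \cite{ZTO} requires. Here $\lambda_1=\lambda_2$ and $V=\frac12\|y\|^2$. Put $k=K_r+k_{n1}\rho_2^2+\kappa\ge6$.

We first record three facts. Integration by parts gives
\begin{equation}
f*(\ddot h+\dot h)=\dot h\qquad\text{whenever }\dot h(0)=0. \label{filt}
\end{equation}
If $M=F_d=1$, $C=0$ and $G$ is constant, then $\tilde W=0$ and
\begin{equation}
\dot e=r-e,\qquad\dot r=Y_d\tth-e-kr. \label{scalar}
\end{equation}
Lastly, suppose that $e(0)=r(0)=\epsilon>0$, $\tth(0)=0$, $\bar Y\le1$ and $\|y(t)\|\le\|y(0)\|=\sqrt2\epsilon$. Then $|\dot e|\le2\epsilon$, and so
\begin{equation}
e\ge\epsilon/2\quad\text{and}\quad|Y_d\tth|\le\sqrt2\epsilon<3e\qquad\text{on }[0,\tfrac14]. \label{short}
\end{equation}

\subsection{The Original Update Law}

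\begin{proposition}\label{pr1}
Consider $\theta(\ddot q+\dot q+1)=\tau$ with $\theta=1$ and $q_d\equiv0$. Use \eqref{tau}, \eqref{upd} and the records \eqref{old}, with $N=1$, $t_1=\frac14$ and any $T\ge0$. Then \eqref{rank} holds, but for every $\epsilon>0$, no solution starting at rest with $e(0)=\epsilon$ and $\tth(0)=0$ satisfies $y(t)\to0$.
\end{proposition}

\begin{proof}
Here $Y_d=1$ and $\Y_1=1-\exp(-\frac14)>0$, so \eqref{rank} holds. By \eqref{filt}, $\U_1-\Y_1\theta=\dot q(t_1)$. Thus $b=-\Y_1\dot e(t_1)$.

Suppose $y\to0$. Theorem~\ref{th1} gives $b=0$, that is, $\dot e(t_1)=0$. Then \eqref{Vdot} shows that $\|y\|$ is nonincreasing, so \eqref{short} applies. By \eqref{scalar},
\[
\ddot e+(k+1)\dot e=\tth-(k+1)e<0\qquad\text{on }[0,t_1].
\]
Since $\dot e(0)=0$, an integrating factor gives $\dot e(t_1)<0$, a contradiction.
\end{proof}

As $\epsilon$ is arbitrary, Theorem~1 of \cite{ZTO} also fails in its semi--global reading.

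\subsection{Arbitrary Update Laws}

The next plant is a mass beside an elastic wall. The desired motion presses into the wall, but the actual motion never reaches it.

\begin{proposition}\label{pr2}
Consider $\theta_1(\ddot q+\dot q)+\theta_2\max\{q,0\}=\tau$, with $\theta=(1,0)$ or $\theta=(1,1)$. Apply the same torque law \eqref{tau} to both plants, and let $\hat\theta$ be generated by any rule that uses only $q$, $\dot q$, $\tau$ and known data. There is a $q_d$ satisfying \eqref{rank} for which \eqref{claim} fails for at least one of the two plants.
\end{proposition}

\begin{proof}
Let $q_d\ge0$ be a nonzero smooth function supported in $(0,\frac14)$, scaled so that $q_d<\frac12$ and $\bar Y\le1$. Then $Y_d=[\ddot q_d+\dot q_d,\;q_d]$, and $Y_{df}=[\dot q_d,\;f*q_d]$ by \eqref{filt}. Choose $t_1$ with $\dot q_d(t_1)\ne0$, and $t_2=\frac14$. The row $Y_{df}(t_2)$ has first entry zero and second entry positive, so \eqref{rank} holds.

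Start at rest with $q(0)=-1$ and $\hat\theta(0)=(1,0)$, and suppose that \eqref{claim} holds for $\theta=(1,0)$. Then \eqref{short} applies with $\epsilon=1$. For $w=r+e$, \eqref{scalar} becomes
\[
\dot e=-2e+w,\qquad\dot w=-(k-1)w+\big[(k-3)e+Y_d\tth\big].
\]
The bracket is positive on $[0,\frac14]$ by \eqref{short}. Afterwards $Y_d=0$, so it is positive as long as $e>0$. Since $w(0)=2$, we have $w>0$, and hence $\dot e\ge-2e$, as long as $e>0$. Therefore $e$ never reaches zero.

It follows that $q=q_d-e<0$ at all times: on $[0,\frac14]$ because $e\ge\frac12>q_d$, and later because $q_d=0$. The wall exerts no force along this motion. So the same signals $q,\tau,\hat\theta$ also solve the closed loop equations for $\theta=(1,1)$. For that plant \eqref{claim} fails, since $\hat\theta\to(1,0)$.
\end{proof}

\section{Conclusions}

The main theorem of \cite{ZTO} does not hold as stated. For a fixed full rank stack, one Lyapunov inequality shows that its conclusion is equivalent to $b=0$. Records taken along the measured motion always satisfy $b=0$. With such records and large feedback gains, the rank condition on the desired trajectory gives the stated estimate for motions that start at rest in a prescribed ball. Proposition~\ref{pr2} shows that, with this torque and this rank condition, some restriction on the gains or the initial errors is unavoidable. The records \eqref{new} use velocities, and nothing is claimed here about the output feedback theorems of \cite{ZTO}.

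\begin{thebibliography}{99}

\bibitem{ZTO} E. Zergeroglu, E. Tatlicioglu and S. Obuz, ``Concurrent learning based adaptive control of Euler Lagrange systems with guaranteed parameter convergence,'' arXiv:2206.05753, 2022.

\bibitem{CJ} G. Chowdhary and E. Johnson, ``Concurrent learning for convergence in adaptive control without persistency of excitation,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010.

\bibitem{PKD} A. Parikh, R. Kamalapurkar and W. E. Dixon, ``Integral concurrent learning: Adaptive control with parameter convergence without PE or state derivatives,'' arXiv:1512.03464, 2015.

\bibitem{PY} Y. Pan and H. Yu, ``Composite learning robot control with guaranteed parameter convergence,'' \emph{Automatica}, vol. 89, 2018.

\bibitem{CP} L. Cervantes-P\'erez, J. G. Romero, R. Ortega, V. Santib\'a\~nez and J. Sandoval, ``Three high performance global tracking composite adaptive controllers for fully actuated Euler-Lagrange systems: Experimental validation,'' arXiv:2609.27010, 2026.

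\bibitem{OZT} S. Obuz, E. Zergeroglu and E. Tatlicioglu, ``Adaptive control of a class of nonlinear systems with guaranteed parameter estimation: A concurrent learning based approach,'' \emph{IET Control Theory Appl.}, 2024.

\bibitem{SH} N. Sadegh and R. Horowitz, ``Stability and robustness analysis of a class of adaptive controllers for robotic manipulators,'' \emph{Int. J. Robotics Research}, vol. 9, 1990.

\bibitem{SL} J.-J. E. Slotine and W. Li, ``Composite adaptive control of robot manipulators,'' \emph{Automatica}, vol. 25, 1989.

\bibitem{KRCD} R. Kamalapurkar, B. Reish, G. Chowdhary and W. E. Dixon, ``Concurrent learning for parameter estimation using dynamic state-derivative estimators,'' arXiv:1507.08903, 2015.

\bibitem{LPPT} A. Lor\'ia, E. Panteley, D. Popovi\'c and A. R. Teel, ``Persistency of excitation for uniform convergence in nonlinear control systems,'' arXiv:math/0301335, 2003.

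\end{thebibliography}

\end{document}
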